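# The Proximal Point Algorithm and its Halpern-type variant for comonotone operators with step sizes below the nonexpansivity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a ρ-comonotone operator in Hilbert space with ρ < 0, the proximal point algorithm PPA and its Halpern-type variant HPPA are known to converge if the step sizes stay bounded away from $2|\rho|$ from above. We show that for variable step sizes this threshold can be crossed without relaxing the algorithms. For operators which have a zero and satisfy the usual range condition, we give scalar conditions on step sizes $\gamma_n>|\rho|$ under which the PPA converges weakly and the HPPA strongly. They allow an arbitrarily large proportion of expansive steps. We also obtain rates of metastability, for the PPA in the boundedly compact case. For step sizes of period $\ell$ with at most one step above $2|\rho|$ per period the result is exact: each algorithm converges for all admissible data if and only if $\prod_{n<\ell}(\gamma_n+\rho)>|\rho|^\ell$. For linear maximally ρ-comonotone operators we characterize all step-size sequences in $(|\rho|,\infty)$ for which the PPA converges, and we show that this characterization fails for nonlinear operators.

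**Keywords:** Comonotone operators, proximal point algorithm, Halpern-type proximal point algorithm, variable step sizes, metastability.

**Mathematics Subject Classification (2010):** 47H05, 47J25, 03F10

## 1 Introduction

Let $H$ be a real Hilbert space and $A\subseteq H\times H$ a set-valued operator with resolvents $J_{\gamma A}:=(I+\gamma A)^{-1}$. Two standard methods for finding a point of $zer\,A:=A^{-1}(0)$ are the Proximal Point Algorithm PPA ([17, 20])
$$x_{n+1}:=J_{\gamma_nA}x_n$$
and its Halpern-type variant HPPA ([12, 23]) with anchor $a$,
$$x_{n+1}:=\alpha_na+(1-\alpha_n)J_{\gamma_nA}x_n .$$
Both were designed for monotone operators. We consider operators which only satisfy
$$\langle x-y,u-v\rangle\ge\rho\|u-v\|^2\quad\text{for all }(x,u),(y,v)\in A$$
with some $\rho<0$. These are called ρ-comonotone in [3].

For $\gamma>|\rho|$ the resolvent $J_{\gamma A}$ of such an operator is single-valued. This range cannot be enlarged, as $A=-I/\gamma$ shows for $\gamma\le|\rho|$. Nonexpansivity of $J_{\gamma A}$, however, is guaranteed only for $\gamma\ge2|\rho|$.

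The convergence theory of the PPA in [19, 11] works above this second threshold. Kohlenbach [14] assumes $\inf_n\gamma_n>2|\rho|$ and uses the averagedness of the resolvents, established in [3]. He obtains weak convergence of the PPA, rates for it under compactness or regularity, and strong convergence of the HPPA with a rate of metastability. Gorbunov et al. [8] prove rates for constant $\gamma>2|\rho|$ that are tight up to a constant, and show that convergence fails for constant $\gamma\le2|\rho|$. Smaller steps are admitted in [5, 7], but there the algorithm is modified by a relaxation which makes every step Fejér monotone again.

We show that the unmodified algorithms can converge when most of their steps lie in $(|\rho|,2|\rho|)$. Put
$$s_n:=\frac{\gamma_n+\rho}{|\rho|}>0,\qquad
K_{n+1}:=\begin{cases}K_n+s_n^2-1&\text{if }s_n\ge1,\\ s_n^2K_n&\text{if }s_n\le1.\end{cases}\tag{1}$$
Call step $n$ *long* if $s_n>1$, i.e. $\gamma_n>2|\rho|$, and *short* if $s_n<1$. Assume that $A$ has a zero and satisfies the usual range condition on a closed convex set.

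We prove that the PPA converges weakly if $\inf_nK_n>1$ for some choice of $K_0$ and $\sum|s_n-1|=\infty$ (Theorem 3.2). Under a uniform version of this condition, the HPPA converges strongly whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$ (Theorem 4.2). We also give rates for these step sizes, of the same kinds as in [14]. The hypothesis of [14] is a special case of ours.

For periodic step sizes with at most one long step per period, both conditions say that the product of the $s_n$ over a period exceeds 1. This is also necessary (Theorem 5.1). For instance, alternating step sizes $\gamma_0,\gamma_1>|\rho|$ work for all operators exactly when their harmonic mean exceeds $2|\rho|$. Likewise, $\ell-1$ steps of size $(1+\varepsilon)|\rho|$, where $0<\varepsilon<1$, are compensated by one step larger than $(1+\varepsilon^{1-\ell})|\rho|$. For nonlinear operators and arbitrary step sizes we do not obtain a necessary and sufficient condition (see Remark 5.3).

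Since our resolvents may be expansive, the strong nonexpansivity arguments of [14] are not available. Instead we bound the growth of the residual in a short step, and add a varying multiple of the squared residual to the squared distance from a zero. For monotone operators, combining the Fejér inequality with the monotonicity of the residuals goes back to Brézis and Lions [4]. That periodic patterns can compensate for individually inadmissible steps is known in convex minimization [1, 9, 22]. Those analyses use function values, which have no counterpart here. To our knowledge, the present results are the first for comonotone operators which admit infinitely many steps bounded away from $2|\rho|$ from below in the unrelaxed PPA or HPPA.

## 2 Preparatory results

Throughout, $\rho<0$, $A$ is ρ-comonotone, $zer\,A\ne\emptyset$ and $\gamma_n>|\rho|$ for all $n\in\mathbb N=\{0,1,\dots\}$. Moreover, $C\subseteq H$ is a closed set with
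$$D(A)\subseteq C\subseteq\bigcap_{n}R(I+\gamma_nA).$$
Monotone operators are covered, since they are ρ-comonotone for every $\rho<0$.

Replacing $(A,\gamma_n)$ by $(|\rho|A,\gamma_n/|\rho|)$ changes neither the zeros, nor the resolvents, nor the numbers $s_n$. **We therefore normalize $\rho=-1$**, so that $\gamma_n=1+s_n$. We write
$$\sigma_n:=s_n^2-1,\qquad\theta_n:=\min\{1,s_n^2\},\qquad\Gamma(n):=\sum_{i\le n}\gamma_i .$$
Then (1) reads $K_{n+1}-1=\theta_n(K_n-1)+\sigma_n$. Also, $\sum|\sigma_n|=\infty$ if and only if $\sum|s_n-1|=\infty$.

**Remark 2.1.** The $(-1)$-comonotone operators are exactly the sets $A=\{(y-v,v):(y,v)\in B\}$ with $B$ monotone, and $A$ is maximal if and only if $B$ is (cf. [19, 3]). Since $R(I+\gamma_nA)=R(I+s_nB)$, Minty's theorem allows $C=H$ in the maximal case.

Furthermore $J_{\gamma_nA}=(1-\lambda_n)I+\lambda_nJ_{s_nB}$ with $\lambda_n=1+1/s_n$. Without short steps we are thus dealing with relaxed algorithms for $B$ with $\lambda_n\le2$, which are well studied (see e.g. [5, 6]). Short steps correspond to $\lambda_n>2$.

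**Lemma 2.2.** *Let $s>0$, $\gamma=1+s$, $\theta=\min\{1,s^2\}$, $(z,u)\in A$ and $x=z+\gamma u$.*

1. *The pair $(z,u)$ is determined by $x$, so $z=J_{\gamma A}x$.*
2. *For $(q,v)\in A$,*
$$\|z-q\|^2+(s^2-1)\|u\|^2\le\|x-q\|^2+2\gamma\|v\|\big(\|z-q\|+2\|u\|+\|v\|\big).$$
3. *For $p\in zer\,A$, $\ s\|u\|\le\|x-p\|$ and $\sqrt\theta\,\|z-p\|\le\|x-p\|$.*
4. *For $(z',u')\in A$, $\ \sqrt\theta\,\|u\|\le\|u'\|+\|x-z'\|$.*

**Proof:** 1) If also $x=z'+\gamma u'$ with $(z',u')\in A$, then $-\gamma\|u-u'\|^2\ge-\|u-u'\|^2$. Hence $u=u'$.

2) Comonotonicity gives
$$\langle z-q,u\rangle\ge\langle z-q,v\rangle-\|u-v\|^2\ge-\|u\|^2-\|v\|\big(\|z-q\|+2\|u\|+\|v\|\big).$$
Insert this into $\|x-q\|^2=\|z-q\|^2+2\gamma\langle z-q,u\rangle+\gamma^2\|u\|^2$ and use $\gamma^2-2\gamma=s^2-1$.

3) We have $\langle x-p,u\rangle\ge(\gamma-1)\|u\|^2$, which gives the first claim. The second follows from the first and from 2) with $(q,v)=(p,0)$.

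4) Put $e:=x-z'$ and $w:=(e-u')/s$. Since $z-z'=e-\gamma u$, comonotonicity says that $\langle u-w,u-u'\rangle\le0$. So $u$ lies in the closed ball with diameter $[u',w]$, and
$$\|u\|\le\frac{\|u'+w\|+\|u'-w\|}2\le\frac{|1-1/s|+1+1/s}2\,\|u'\|+\frac{\|e\|}s=\max\{1,1/s\}\|u'\|+\frac{\|e\|}s .$$
Now multiply by $\sqrt\theta=\min\{1,s\}$. □

**Lemma 2.3.** *If $(z_k,v_k)\in A$, $z_k\rightharpoonup z\in C$ and $v_k\to0$, then $z\in zer\,A$.*

**Proof:** Write $z=z'+\gamma_0v$ with $(z',v)\in A$. Passing to the limit in $\langle z_k-z',v_k-v\rangle\ge-\|v_k-v\|^2$ gives $-\gamma_0\|v\|^2\ge-\|v\|^2$. So $v=0$ and $z=z'$. □

**Definition 2.4.** *A* reserve *for $(\gamma_n)$ is a pair of sequences $(c_n),(\delta_n)\subset[0,\infty)$ with*
$$c_{n+1}+\delta_n\le\theta_nc_n+\sigma_n\qquad(n\in\mathbb N).$$
*We consider three conditions on the step sizes.*

- **(U)** *There is a reserve with $(c_n)$ bounded and $\delta_n=\delta>0$ constant.*
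- **(K)** *$\inf_nK_n>1$ for some choice of $K_0$ in (1), and $\sum|s_n-1|=\infty$.*
- **(D)** *There is a reserve with $\sum\delta_n/(1+c_{n+1})=\infty$.*

The assumption $\inf_n\gamma_n>2|\rho|$ of [14] is the case $c_n\equiv0$ of (U).

**Lemma 2.5.**

1. *If $\kappa:=\inf_nK_n>1$ and $\eta:=\frac{\kappa-1}{\kappa+1}$, then $c_n:=(1-\eta)K_n-(1+\eta)$ and $\delta_n:=\eta|\sigma_n|$ form a reserve.*
2. *(U) implies (K), and (K) implies (D).*
3. *Let $(\gamma_n)$ have period $\ell$. Suppose that for some $j$ the recursion (1), started with $K_j=1$, gives $K_n>1$ for $j<n\le j+\ell$. Then (U) holds.*

**Proof:** 1) The choice of $\eta$ gives $c_n\ge0$. The number $\theta_nc_n+\sigma_n-c_{n+1}$ equals $\eta\sigma_n$ if $s_n\ge1$ and $\eta(1-s_n^2)$ if $s_n\le1$.

2) Assume (U) and put $K_0:=1+c_0+\delta$. By induction $K_n-1\ge c_n+\delta$ for all $n$. Summing $c_{n+1}+\delta\le c_n+|\sigma_n|$ shows that $\sum|\sigma_n|=\infty$.

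Now assume (K). The reserve from 1) satisfies $1+c_{n+1}\le K_{n+1}\le K_0+\sum_{i\le n}|\sigma_i|$. So (D) follows from the Abel–Dini theorem: if $t_n\ge0$ and $\sum t_n=\infty$, then $\sum_n t_n/(K_0+\sum_{i\le n}t_i)=\infty$.

3) Choose $\delta>0$ with $\ell\delta\le K_n-1$ for $j<n\le j+\ell$. Put $c_n:=K_n-1-(n-j)\delta$ for $j\le n<j+\ell$ and extend periodically. For these $n$,
$$\theta_nc_n+\sigma_n\ge K_{n+1}-1-(n-j)\delta\ge c_{n+1}+\delta,$$
where for the last one we use $c_{j+\ell}=c_j=0$. □

In particular, suppose that a period consists of $k\ge1$ long steps followed by steps with $s_n\le1$. Then (U) holds as soon as
$$\Big(1+\sum_{n<k}\sigma_n\Big)\prod_{k\le n<\ell}s_n^2>1.\tag{2}$$

The next lemma covers both algorithms, the PPA being the case $\alpha_n\equiv0$. Given a reserve and the iterates $x_n\in C$, put
$$z_n:=J_{\gamma_nA}x_n,\qquad u_n:=\frac{x_n-z_n}{\gamma_n}\in Az_n,\qquad V_n(q):=\|x_n-q\|^2+c_n\theta_n\|u_n\|^2 .$$
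For $(q,v)\in A$ let $E_n:=2\gamma_n\|v\|(\|z_n-q\|+2\|u_n\|+\|v\|)$. Note that $E_n=0$ if $v=0$.

**Lemma 2.6.** *For $(q,v)\in A$ and $p\in zer\,A$,*
$$\|z_n-q\|^2+(c_{n+1}+\delta_n)\|u_n\|^2\le V_n(q)+E_n,\tag{3}$$
$$\sqrt{\theta_{n+1}}\,\|u_{n+1}\|\le\|u_n\|+\alpha_n\|a-z_n\|,\tag{4}$$
$$V_n(p)\le(1+c_n)\|x_n-p\|^2.\tag{5}$$

**Proof:** For (3), add $c_n\theta_n\|u_n\|^2$ to both sides of Lemma 2.2(2) and use Definition 2.4. Inequality (4) is Lemma 2.2(4) with $x=x_{n+1}$ and $(z',u')=(z_n,u_n)$. Inequality (5) follows from Lemma 2.2(3), since $\theta_n\le s_n^2$. □

## 3 The Proximal Point Algorithm PPA with short steps

Let $x_0\in C$ and $x_{n+1}:=J_{\gamma_nA}x_n$. Fix a reserve, a zero $p$ and $b>0$ with $b\ge\|x_0-p\|$. Put $L:=b\sqrt{1+c_0}$. By (4) and (3), for $(q,v)\in A$,
$$V_{n+1}(q)\le\|x_{n+1}-q\|^2+c_{n+1}\|u_n\|^2\le V_n(q)-\delta_n\|u_n\|^2+E_n.\tag{6}$$
In particular $(V_n(p'))$ is nonincreasing for every zero $p'$.

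**Proposition 3.1.**

1. *$\|x_n-p\|\le L$ and $\|u_n\|\le2L$ for all $n$, and $\sum\delta_n\|u_n\|^2\le L^2$.*
2. *Let the reserve be as in (D). For $N\in\mathbb N$ and $\xi>0$ let $\Delta(N,\xi)$ be the least $M\ge N$ with $\sum_{m=N}^M\delta_m/(1+c_{m+1})\ge L^2/\xi^2$. Then*
$$\exists m\in[N,\Delta(N,\xi)]\quad(1+c_{m+1})\|u_m\|^2\le\xi^2 .$$

**Proof:** 1) follows from (5), (6) and $\|u_n\|\le\|x_n-x_{n+1}\|$. If 2) failed, we would have $\sum\delta_m\|u_m\|^2>L^2$. □

**Theorem 3.2.** *Let $C$ be convex and assume (K). Then $u_n\to0$ and $(x_n)$ converges weakly to a zero of $A$.*

**Proof:** We use the reserve of Lemma 2.5(1), for which Proposition 3.1 gives $\sum|\sigma_n|\|u_n\|^2<\infty$. By (4),
$$\|u_{n+1}\|^2-\|u_n\|^2\le(1-\theta_{n+1})\|u_{n+1}\|^2\le|\sigma_{n+1}|\|u_{n+1}\|^2 .$$
The right-hand side is summable, so $(\|u_n\|^2)$ converges. Its limit is $0$ because $\sum|\sigma_n|=\infty$.

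The sequence $(x_n)$ is bounded, $C$ is weakly closed and $(x_{n+1},u_n)\in A$. By Lemma 2.3 every weak cluster point of $(x_n)$ is a zero. Let $p',p''$ be two such points. Then
$$\|x_n-p'\|^2-\|x_n-p''\|^2=V_n(p')-V_n(p'')$$
converges, and hence so does $\langle x_n,p'-p''\rangle$. Computing this limit along the two subsequences gives $\|p'-p''\|^2=0$. □

For strong convergence under compactness or regularity, the weaker condition (D) suffices. A *rate of metastability* (cf. [21]) is a bound, in terms of $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, on an $N$ such that $\|x_i-x_j\|\le\varepsilon$ for all $i,j\in[N,N+g(N)]$. A sequence with such a rate is Cauchy. The next two proofs adapt the arguments of [15] and [16] from Fejér monotone sequences to $V_n$.

**Theorem 3.3.** *Let the reserve be as in (D) and let $\overline{D(A)}$ be boundedly compact. Then $(x_n)$ converges strongly to a zero of $A$.*

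*Moreover, let $\varepsilon>0$, $g:\mathbb N\to\mathbb N$ and $g^M(n):=\max_{i\le n}g(i)$. Let $\beta\ge1$ be such that among any $\beta+1$ points of $D(A)\cap\overline B(p,L)$ two have distance at most $\varepsilon/4$. Define*
$$T_0:=0,\qquad\xi_k:=\min\Big\{\frac\varepsilon4,\ \frac{\varepsilon^2}{256\,L\,\Gamma(T_k+g^M(T_k))}\Big\},\qquad T_{k+1}:=\Delta(T_k,\xi_k)+1 .$$
*Then there are $N\le T_\beta$ and $(q,v)\in A$ with $\|v\|\le\varepsilon/4$ such that $\|x_i-q\|\le\varepsilon/2$ for all $i\in[N,N+g(N)]$. In particular $T_\beta$ is a rate of metastability.*

**Proof:** By Proposition 3.1 choose $m_k\in[T_k,T_{k+1}-1]$ with $(1+c_{m_k+1})\|u_{m_k}\|^2\le\xi_k^2$. There are $k<l\le\beta$ with $\|x_{m_k+1}-x_{m_l+1}\|\le\varepsilon/4$. Put
$$N:=m_k+1,\qquad(q,v):=(x_{m_l+1},u_{m_l}).$$
Then $N\le T_l\le T_\beta$, and the first inequality in (6) gives $V_N(q)\le\varepsilon^2/8$.

Each of $\|z_n-q\|$, $\|u_n\|$, $\|v\|$ is at most $2L$, so $E_n\le16L\gamma_n\xi_l$. For $i\in[N,N+g(N)]$ we have $i\le T_l+g^M(T_l)$, and (6) yields
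$$\|x_i-q\|^2\le V_i(q)\le\frac{\varepsilon^2}8+16L\,\xi_l\,\Gamma(T_l+g^M(T_l))\le\frac{\varepsilon^2}4 .$$
Thus $(x_n)$ is Cauchy. Its limit lies in $C$, and $\liminf\|u_n\|=0$ by Proposition 3.1(2). So the limit is a zero by Lemma 2.3. □

**Theorem 3.4.** *Let the reserve be as in (D). Let $\phi:(0,\infty)\to(0,\infty)$ be a modulus of regularity [16] on $\overline B(p,L)$, i.e. for $x$ in this ball $\mathrm{dist}(0,Ax)<\phi(\varepsilon)$ implies $\mathrm{dist}(x,zer\,A)<\varepsilon$. Then $(x_n)$ converges strongly to a zero $x$, and*
$$\|x_n-x\|\le\varepsilon\quad\text{for all }n>\Delta\big(0,\min\{\varepsilon/4,\ \phi(\varepsilon/4)/2\}\big).$$

**Proof:** Take $m$ from Proposition 3.1(2) for these arguments of $\Delta$. There is a zero $p'$ with $\|x_{m+1}-p'\|<\varepsilon/4$. By (6), $V_n(p')\le\varepsilon^2/8$ for all $n>m$. So these $x_n$ are within $\varepsilon$ of each other. The limit is a zero as in the previous proof. □

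## 4 The Halpern-type Proximal Point Algorithm HPPA with short steps

Let $C$ be convex, $a,x_0\in C$, $(\alpha_n)\subset[0,1]$ and
$$x_{n+1}:=\alpha_na+(1-\alpha_n)J_{\gamma_nA}x_n .$$
We assume that there are a reserve and a function $\chi:(0,\frac12]\to\mathbb N$ such that
$$\alpha_n(1+c_{n+1})\le\omega^2\quad\text{and}\quad\alpha_n(1+c_{n+1})^2\le\omega^2\delta_n\qquad\text{for all }n\ge\chi(\omega).\tag{H}$$
Under (U), every sequence with $\alpha_n\to0$ satisfies (H). We may assume $\chi(\omega)\ge n_0:=\chi(\frac12)$.

Fix a zero $p$ and $b>0$ with $b\ge\|x_0-p\|,\|a-p\|$, and put
$$L:=b\,\Big((1+c_{n_0})\prod_{i<n_0}\theta_i^{-1}\Big)^{1/2},\qquad\Phi(\omega):=\inf_{(z,u)\in A}\big(\|a-z\|^2+\omega^{-2}\|u\|^2\big).$$
The function $\Phi$ is nonincreasing, and $0\le\Phi\le\mathrm{dist}(a,zer\,A)^2\le b^2$.

**Lemma 4.1.** *For $\omega\in(0,\frac12]$, $n\ge\chi(\omega)$ and $(q,v)\in A$,*
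$$V_{n+1}(q)\le(1-\alpha_n)V_n(q)+\alpha_n\big(\|a-q\|^2-(1-2\omega)\Phi(\omega)\big)+E_n.\tag{7}$$
*For $n\ge n_0$ we have $V_n(p)\le L^2$, $\|z_n-p\|\le L$ and $\|u_n\|\le2L$.*

**Proof:** Write $\alpha=\alpha_n$, $c=c_{n+1}$, $\delta=\delta_n$, $d=\|a-z_n\|$ and $t=\|u_n\|$. The identity for the squared norm of a convex combination and (4) give
$$V_{n+1}(q)\le\alpha\|a-q\|^2+(1-\alpha)\|z_n-q\|^2-\alpha(1-\alpha)d^2+c(t+\alpha d)^2 .$$
By (3), the right-hand side is at most $(1-\alpha)V_n(q)+\alpha\|a-q\|^2+E_n-Q$, where
$$Q:=\alpha\big(1-\alpha(1+c)\big)d^2-2\alpha c\,td+\big((1-\alpha)\delta-\alpha c\big)t^2 .$$
By (H) we have $\alpha\le\alpha(1+c)\le\omega^2$ and $\delta\ge\alpha(1+c)^2/\omega^2$. Moreover,
$$2ctd\le\omega d^2+c^2t^2/\omega,\qquad c+c^2/\omega\le(1+c)^2/\omega .$$
Since $(z_n,u_n)\in A$, it follows that
$$Q\ge\alpha(1-\omega-\omega^2)\Big(d^2+\frac{(1+c)^2}{\omega^2}t^2\Big)\ge\alpha(1-2\omega)\Phi(\omega).$$
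This proves (7).

Lemma 2.2(3) and induction give $\|x_n-p\|\le b\prod_{i<n}\theta_i^{-1/2}$. So $V_{n_0}(p)\le L^2$ by (5). Now (7) with $\omega=\frac12$ and $(q,v)=(p,0)$ shows that $V_n(p)\le L^2$ for all $n\ge n_0$. Finally $\|z_n-p\|\le L$ by (3), and $\|u_n\|\le\|x_n-z_n\|\le2L$. □

For the rate we replace the projection of $a$ onto $zer\,A$ by an approximate minimizer in the definition of $\Phi$. This is in the spirit of the finitary projection argument of [13].

**Theorem 4.2.** *Let $C$ be convex, and assume (H) and $\sum\alpha_n=\infty$. Then $(x_n)$ converges strongly to the zero of $A$ nearest to $a$. In particular, this holds under (U) whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

*Moreover, for $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$ put $\xi:=\varepsilon^2/20$ and $\omega_0:=\min\{\frac12,\xi/(2b^2)\}$. Recursively, let $N_k\ge\chi(\omega_k)$ be least with $\sum_{n=\chi(\omega_k)}^{N_k-1}\alpha_n\ge\ln(10L^2/\xi)$, and let*
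$$\omega_{k+1}:=\min\Big\{\omega_k,\ \frac{\xi}{16L^2\,\Gamma(N_k+g(N_k))}\Big\}.$$
*Then there is $k<\lceil20b^2/\varepsilon^2\rceil$ with $\|x_i-x_j\|\le\varepsilon$ for all $i,j\in[N_k,N_k+g(N_k)]$.*

**Proof:** Let $\Phi^*:=\lim_{\omega\downarrow0}\Phi(\omega)$. Choose $(q_k,v_k)\in A$ with
$$\|a-q_k\|^2+k^2\|v_k\|^2\le\Phi(1/k)+1/k .$$
Then $(q_k)$ is bounded and $v_k\to0$. A weak cluster point $p^*$ of $(q_k)$ lies in $C$, so it is a zero by Lemma 2.3. Also
$$\|a-p^*\|^2\le\Phi^*\le\mathrm{dist}(a,zer\,A)^2 ,$$
so equality holds throughout and $p^*$ is a nearest zero.

For any nearest zero $p^*$, inequality (7) and $\sum\alpha_n=\infty$ give
$$\limsup_nV_n(p^*)\le\Phi^*-(1-2\omega)\Phi(\omega)\qquad(0<\omega\le\tfrac12).$$
Letting $\omega\downarrow0$ shows that $x_n\to p^*$. In particular the nearest zero is unique.

We turn to the rate. Since $0\le\Phi\le b^2$, there is $k<\lceil b^2/\xi\rceil$ with $\Phi(\omega_{k+1})\le\Phi(\omega_k)+\xi$. Choose $(q,v)\in A$ with
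$$\|a-q\|^2+\omega_{k+1}^{-2}\|v\|^2\le\min\{b^2,\ \Phi(\omega_{k+1})+\xi\}.$$
This is possible, since $(p,0)$ will do when the minimum is $b^2$. Then $\|q-p\|\le2b$ and $\|v\|\le\omega_{k+1}b$. By Lemma 4.1 and $b\le L$, for $n\ge n_0$ we have
$$V_n(q)\le10L^2,\qquad\|z_n-q\|\le3L,\qquad E_n\le16L^2\omega_{k+1}\gamma_n .$$
Furthermore,
$$\|a-q\|^2-(1-2\omega_k)\Phi(\omega_k)\le2\xi+2\omega_kb^2\le3\xi .$$
Iterating (7) with $\omega=\omega_k$ from $n=\chi(\omega_k)$ gives, for $i\in[N_k,N_k+g(N_k)]$,
$$V_i(q)\le10L^2\exp\Big(-\sum_{n=\chi(\omega_k)}^{N_k-1}\alpha_n\Big)+3\xi+16L^2\omega_{k+1}\Gamma(N_k+g(N_k))\le5\xi=\frac{\varepsilon^2}4 .$$
So all these $x_i$ lie within $\varepsilon/2$ of $q$. □

## 5 Sharpness of the step-size conditions

Put $P_n:=\prod_{i<n}s_i$. In this section *all operators* means all maximally ρ-comonotone operators with a zero, in all real Hilbert spaces. Starting points and anchors are arbitrary, and convergence of the PPA means convergence to a zero.

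**Theorem 5.1.** *Let $\rho<0$ and $(\gamma_n)\subset(|\rho|,\infty)$.*

1. *Suppose that $\inf_nK_n>1$ for some $K_0$. Then the PPA converges weakly for all operators if and only if $\sum|\gamma_n+2\rho|=\infty$.*
2. *Let $(\gamma_n)$ have period $\ell$, with at most one long step per period. The following are equivalent:*
   - *(a) the PPA converges weakly for all operators;*
   - *(b) the HPPA converges strongly to a zero for all operators and all $(\alpha_n)\subset[0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
   - *(c) $\prod_{n<\ell}(\gamma_n+\rho)>|\rho|^\ell$.*
3. *Let $\mathbb N$ be divided into consecutive finite blocks. Suppose that in each block only the first step may be long, and that the product $\pi_j$ of the $s_n$ over the $j$-th block is at least 1. Then the PPA converges for all operators in finite-dimensional spaces if and only if $\prod_j\pi_j=\infty$.*
4. *The PPA converges for all operators whose graph is a linear subspace if and only if $P_n\to\infty$. The convergence is then strong.*

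**Proof:** We keep the normalization $\rho=-1$. For $A=-I$ on $\mathbb R$ the PPA gives $x_n=(-1)^nx_0/P_n$. So $P_n\to\infty$ is necessary for convergence of the PPA in each part. This proves 'only if' in 3) and 4). It also does so in 1), since $(P_n)$ is bounded if $\sum|s_n-1|<\infty$.

1) The 'if' part is Theorem 3.2.

2) Condition (c) says that $P_\ell>1$. If it holds, then a period contains exactly one long step. Lemma 2.5(3), with $j$ the index of this step, gives (U). So (a) and (b) follow from Theorems 3.2 and 4.2.

Let $P_\ell\le1$. Then (a) fails, and there is $\mu>0$ with $P_k\ge\mu P_n$ for all $k\le n$. Take $A=-I$ on $\mathbb R$ and $x_0=a=1$. Let $\alpha_n=0$ for even $n$ and $\alpha_n=1/(n+1)$ for odd $n$. The numbers $y_n:=(-1)^nP_nx_n$ satisfy
$$y_0=P_0,\qquad y_{n+1}=(1-\alpha_n)y_n+\alpha_nP_{n+1}.$$
Hence $y_n\ge\min_{k\le n}P_k\ge\mu P_n$. So $|x_n|\ge\mu$ for all $n$, and (b) fails.

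3) Let the blocks be $[n_j,n_{j+1})$. Put $c_0:=0$ and
$$1+c_n:=\prod_{n\le i<n_{j+1}}s_i^{-2}\quad(n_j<n\le n_{j+1}),\qquad\delta_{n_j}:=(\pi_j^2-1)(1+c_{n_j+1}),$$
with $\delta_n:=0$ for all other $n$. Then $c_{n_j}=0$ for all $j$, and the inequality in Definition 2.4 holds with equality. We have
$$\sum_n\frac{\delta_n}{1+c_{n+1}}=\sum_j(\pi_j^2-1),$$
which diverges if $\prod\pi_j=\infty$. Now apply Theorem 3.3.

4) By Remark 2.1 and Lemma 2.2(3), $T:=J_{2A}$ is a linear operator on $H$ with $\|T\|\le1$. For $w\in H$ we have $(Tw,\frac12(w-Tw))\in A$. Hence $J_{(1+s)A}$ maps $\frac12((1+s)w+(1-s)Tw)$ to $Tw$. This means that
$$J_{(1+s)A}=f_s(T),\qquad f_s(\zeta):=\frac{2\zeta}{(1+\zeta)+s(1-\zeta)} .$$
The function $f_s$ has no pole in the closed unit disc. By the weighted AM–GM inequality,
$$|f_s(e^{2it})|^{-2}=\cos^2t+s^2\sin^2t\ge s^{2\sin^2t}.$$
Thus $F_n:=\prod_{k<n}f_{s_k}$ satisfies $|F_n(e^{2it})|\le P_n^{-\sin^2t}$, and $x_n=F_n(T)x_0$.

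Von Neumann's inequality [18] states that $\|F(T)\|\le\max_{|\zeta|=1}|F(\zeta)|$ for a contraction $T$ on a complex Hilbert space and a rational function $F$ without poles in the closed disc. We apply it to the complexification of $T$. If $P_n\to\infty$, then eventually $\|F_n(T)\|\le1$, and
$$\|F_n(T)(I-T)\|\le\max_t2|\sin t|\,P_n^{-\sin^2t}\to0 .$$
Finally, $H=Fix(T)\oplus\overline{R(I-T)}$, and $F_n(T)$ is the identity on $Fix(T)=zer\,A$. So $x_n$ converges strongly to the projection of $x_0$ onto $zer\,A$. □

Part 4 should be compared with [2], which proves strong convergence of linear Krasnosel'skiĭ–Mann iterations under the divergent-series condition. There every step is nonexpansive.

Long steps accumulate multiplicatively in part 4, but only additively in (1). The next result shows that this difference is real. Its first example modifies the planar rotations used for lower bounds in [10, 8] by adding a normal cone.

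**Proposition 5.2.** *Let $\rho=-1$, $k\ge1$, $s_0,\dots,s_{k-1}>1$ and $s_k=s<1$.*

1. *The PPA satisfies $\|x_{k+1}-p\|\le\|x_0-p\|$ for all operators, all $x_0$ and all zeros $p$ if and only if $s^2(1+\sum_{n<k}\sigma_n)\ge1$.*
2. *If $1/s=\sum_{n<k}\gamma_n-1$ and these $k+1$ step sizes are repeated periodically, then the PPA has a nonconstant periodic orbit for some maximally $(-1)$-comonotone operator on $\mathbb R$ with a zero.*

**Proof:** 1) For 'if', continue the sequence by $s_n:=1$ for $n>k$. Use (6) with the reserve $c_n:=K_n-1$, $\delta_n:=0$, where $K_0:=1$.

For 'only if', identify $\mathbb R^2$ with $\mathbb C$. Let $N_D$ be the normal cone of $D:=\{y:\operatorname{Im}y\ge0\}$, and for $\varepsilon>0$ let $By:=i\varepsilon y+N_D(y)$. This operator is maximally monotone. Let $A$ correspond to it as in Remark 2.1. Then $0\in zer\,A$, and $J_{\gamma_nA}(y+s_nv)=y-v$ for $(y,v)\in B$. Put
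$$y_{k-1}:=1,\qquad y_{n-1}:=\frac{1+i\varepsilon s_n}{1-i\varepsilon}\,y_n\quad(1\le n<k),\qquad x_0:=(1+i\varepsilon s_0)y_0 .$$
For small $\varepsilon$ all $y_n$ lie in $D$, and so $x_{n+1}=(1-i\varepsilon)y_n$ for $n<k$. In particular $x_k=1-i\varepsilon$. Since $-i\varepsilon/s\in B(1)$, we get $x_{k+1}=1+i\varepsilon/s$. Therefore
$$|x_{k+1}|^2-|x_0|^2=\varepsilon^2\Big(s^{-2}-1-\sum_{n<k}\sigma_n\Big)+O(\varepsilon^4).$$
If the stated inequality fails, this is positive for small $\varepsilon$.

2) The operator $B:=\{(y,1):y\ge0\}\cup\{(0,v):v\le1\}$ is maximally monotone. It corresponds to $Az=\{1,-z\}$ for $z\ge-1$, with $Az=\emptyset$ otherwise, and $zer\,A=\{0\}$. Start at $x_0:=1/s$. Then $x_{n+1}=x_n-\gamma_n$ for $n<k$, so $x_k=-1$. Since $1/s+(1+s)(-1/s)=-1$, we get $x_{k+1}=1/s=x_0$. □

**Remark 5.3.** Consider the periodic step sizes $(4,4,\gamma)|\rho|$. For $\gamma=8/7$ the product of the $s_n$ over a period is $9/7$, so the PPA converges for all linear operators. Nevertheless Proposition 5.2 gives the nonlinear orbit $7,3,-1,7,\dots$. Hence the restriction to one long step per period in Theorem 5.1(2) cannot be dropped.

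By (2), both algorithms converge for all operators if $\gamma>1+1/\sqrt{17}$. We do not know what happens for $8/7<\gamma\le1+1/\sqrt{17}$.

## References

[1] Altschuler, J.M., Parrilo, P.A., Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. arXiv:2309.16530.

[2] Bartz, S., Bauschke, H.H., Gao, Y., Baillon-Bruck-Reich revisited: divergent-series parameters and strong convergence in the linear case. arXiv:2512.22817.

[3] Bauschke, H.H., Moursi, W.M., Wang, X., Generalized monotone operators and their averaged resolvents. Math. Program. **189**, pp. 55-74 (2021).

[4] Brézis, H., Lions, P.-L., Produits infinis de résolvantes. Israel J. Math. **29**, pp. 329-345 (1978).

[5] Combettes, P.L., Pennanen, T., Proximal methods for cohypomonotone operators. SIAM J. Control Optim. **43**, pp. 731-742 (2004).

[6] Cui, H., Ceng, L., Convergence of over-relaxed contraction-proximal point algorithm in Hilbert spaces. Optimization **66**, pp. 793-809 (2017).

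[7] Evens, B., Pas, P., Latafat, P., Patrinos, P., Convergence of the preconditioned proximal point method and Douglas-Rachford splitting in the absence of monotonicity. arXiv:2305.03605.

[8] Gorbunov, E., Taylor, A., Horváth, S., Gidel, G., Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity. Proc. ICML, PMLR **202** (2023).

[9] Grimmer, B., Provably faster gradient descent via long steps. SIAM J. Optim. **34** (2024).

[10] Gu, G., Yang, J., Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. SIAM J. Optim. **30**, pp. 1905-1921 (2020).

[11] Iusem, A.N., Pennanen, T., Svaiter, B.F., Inexact variants of the proximal point algorithm without monotonicity. SIAM J. Optim. **13**, pp. 1080-1097 (2003).

[12] Kamimura, S., Takahashi, W., Approximating solutions of maximal monotone operators in Hilbert spaces. J. Approx. Theory **106**, pp. 226-240 (2000).

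[13] Kohlenbach, U., On quantitative versions of theorems due to F.E. Browder and R. Wittmann. Adv. Math. **226**, pp. 2764-2795 (2011).

[14] Kohlenbach, U., On the proximal point algorithm and its Halpern-type variant for generalized monotone operators in Hilbert space. Optim. Lett. **16**, pp. 611-621 (2022).

[15] Kohlenbach, U., Leuştean, L., Nicolae, A., Quantitative results on Fejér monotone sequences. Comm. Contemp. Math. **20**, 42pp. (2018).

[16] Kohlenbach, U., López-Acedo, G., Nicolae, A., Moduli of regularity and rates of convergence for Fejér monotone sequences. Israel J. Math. **232**, pp. 261-297 (2019).

[17] Martinet, B., Régularisation d'inéquations variationnelles par approximations successives. Rev. Française Informat. Recherche Opérationnelle **4**, pp. 154-158 (1970).

[18] von Neumann, J., Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes. Math. Nachr. **4**, pp. 258-281 (1951).

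[19] Pennanen, T., Local convergence of the proximal point algorithm and multiplier methods without monotonicity. Math. Oper. Res. **27**, pp. 170-191 (2002).

[20] Rockafellar, R.T., Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, pp. 877-898 (1976).

[21] Tao, T., Norm convergence of multiple ergodic averages for commuting transformations. Ergod. Th. & Dyn. Sys. **28**, pp. 657-688 (2008).

[22] Wang, B., Ma, S., Yang, J., Zhou, D., Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. arXiv:2410.08890.

[23] Xu, H.-K., Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**, pp. 240-256 (2002).
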